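# A SHORT PROOF OF THE PERIOD THREE LIMIT CYCLE OF THE IPF ALGORITHM

Claude

*Autonomous unpublished manuscript*

Asci and Piccioni studied the IPF algorithm on $2\times2\times2$ tables when every prescribed pair marginal has diagonal entries $\varepsilon$ and off-diagonal entries $\frac12-\varepsilon$. They proved that, from any positive initial table, the iterates approach an explicit cycle of period three if $0<\varepsilon<\frac16$, and a single table if $\varepsilon=\frac16$. We give a short elementary proof of their theorem. It rests on the observation that, for these values of $\varepsilon$, the smallest entry outside the cells $(0,0,0)$ and $(1,1,1)$ cannot decrease after the first step.

*Keywords:* contingency tables, iterative proportional fitting, marginal problem, limit cycle

*AMS Subject Classification:* 62H17, 65C60

## 1. INTRODUCTION

The marginal problem asks for a contingency table having several prescribed marginals. Iterative Proportional Fitting (IPF) looks for one by rescaling a table to match each of these marginals in turn [5]. If a solution exists, the iterates from any positive table converge to a solution [4]. Otherwise they tend to cycle, as discussed by Vomlel [9], [10]. When only the row and column sums of a matrix are prescribed, the even and the odd iterates are known to converge separately [3], [6].

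Asci and Piccioni [1] gave a complete analysis of an example with three constraints, and later treated a stochastic version of it [2]. There are three binary variables, and each pair is required to have the marginal

$$a_\varepsilon(i,j)=\begin{cases}\varepsilon & i=j\\ \frac12-\varepsilon & i\ne j.\end{cases}$$

Each pair then agrees with probability $2\varepsilon$. Among three binary values some pair always agrees, so a solution can exist only if $\varepsilon\ge\frac16$. The main theorem of [1] describes the IPF iterates from a positive table when $0<\varepsilon\le\frac16$.

The proof in [1], which is the only one we know of, has two stages. The first shows that the entries at $(0,0,0)$ and $(1,1,1)$ tend to zero. It uses a likelihood-type function whose logarithm grows by Kullback–Leibler divergences, an extraction of subsequences, and the description of the solutions of the marginal problem. The second stage treats a perturbed fractional linear recursion: a contraction argument produces a limit point, and a local stability analysis shows that it is the limit.

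We keep from [1] the order of the two stages and the fractional linear recursion, but replace both arguments. For the first stage we follow the smallest of the other six entries. Three one-line inequalities show that it increases to $\varepsilon$, and this forces the two exceptional entries to vanish in the limit. The second stage reduces to comparing an upper limit with a lower limit. No result from the literature is needed.

Both devices have precedents. Monotonicity of extreme values is classical in matrix scaling, where it is applied to row and column sums; see Sinkhorn [8], and the approach through stochastic matrices of Brossard and Leuridan [3]. Here it is applied to the entries themselves. The comparison of upper and lower limits is standard for rational difference equations; see for instance [7].

Section 2 fixes the notation and states the theorem, and Section 3 proves it.

## 2. THE RESULT

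A table is a nonnegative function $\mathbf p$ on $\{0,1\}^3$, and a $+$ in place of an index denotes summation over that index. On tables whose pair marginals are positive, the three fitting operators are

$$
\begin{aligned}
T_1(\mathbf p)(i,j,k)&=a_\varepsilon(i,j)\,\frac{p(i,j,k)}{p(i,j,+)},\\
T_2(\mathbf p)(i,j,k)&=a_\varepsilon(j,k)\,\frac{p(i,j,k)}{p(+,j,k)},\\
T_3(\mathbf p)(i,j,k)&=a_\varepsilon(i,k)\,\frac{p(i,j,k)}{p(i,+,k)}.
\end{aligned}
$$

The IPF sequence starting at $\mathbf p^{(0)}$ is given, for $n\ge0$, by

$$\mathbf p^{(3n+1)}=T_1(\mathbf p^{(3n)}),\qquad \mathbf p^{(3n+2)}=T_2(\mathbf p^{(3n+1)}),\qquad \mathbf p^{(3n+3)}=T_3(\mathbf p^{(3n+2)}).\tag{1}$$

Let $R$ be the cyclic shift $(R\mathbf p)(i,j,k)=p(j,k,i)$. Then $(R^2\mathbf p)(i,j,k)=p(k,i,j)$, and $R^3$ is the identity.

**Theorem 1** (Asci and Piccioni [1, Theorem 2]). Suppose that $0<\varepsilon\le\frac16$ and that all entries of $\mathbf p^{(0)}$ are positive. Put $\xi=\frac12\left(-\varepsilon+\sqrt{2\varepsilon-3\varepsilon^2}\right)$, define $\mathbf p^{(\infty)}$ by

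$$
\begin{cases}
p^{(\infty)}(0,0,0)=p^{(\infty)}(1,1,1)=0\\
p^{(\infty)}(0,1,1)=p^{(\infty)}(1,0,0)=\xi\\
p^{(\infty)}(0,1,0)=p^{(\infty)}(1,0,1)=\varepsilon\\
p^{(\infty)}(0,0,1)=p^{(\infty)}(1,1,0)=\frac12-\varepsilon-\xi,
\end{cases}\tag{2}
$$

and let $\mathbf r^{(\infty)}=R\mathbf p^{(\infty)}$ and $\mathbf s^{(\infty)}=R^2\mathbf p^{(\infty)}$. Then, as $n\to\infty$,

$$\mathbf p^{(3n)}\to\mathbf p^{(\infty)},\qquad \mathbf p^{(3n+1)}\to\mathbf r^{(\infty)},\qquad \mathbf p^{(3n+2)}\to\mathbf s^{(\infty)},\tag{3}$$

and

$$T_1(\mathbf p^{(\infty)})=\mathbf r^{(\infty)},\qquad T_2(\mathbf r^{(\infty)})=\mathbf s^{(\infty)},\qquad T_3(\mathbf s^{(\infty)})=\mathbf p^{(\infty)}.\tag{4}$$

For $\varepsilon<\frac16$ the three limit tables are pairwise distinct. For $\varepsilon=\frac16$ they coincide, and their six nonzero entries equal $\frac16$.

## 3. PROOF OF THEOREM 1

Write $b=\frac12-\varepsilon$, so that the hypothesis $\varepsilon\le\frac16$ reads $b\ge2\varepsilon$.

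*The recursion.* We shift the coordinates at each step, so that all steps take the same form. Set $\mathbf q^{(n)}=R^{-n}\mathbf p^{(n)}$. Since $T_2=RT_1R^{-1}$ and $T_3=R^2T_1R^{-2}$, the iteration (1) becomes $R\mathbf q^{(n+1)}=T_1(\mathbf q^{(n)})$, that is,

$$q^{(n+1)}(j,k,i)=a_\varepsilon(i,j)\,\frac{q^{(n)}(i,j,k)}{q^{(n)}(i,j,+)}.\tag{5}$$

The claim (3) says that $\mathbf q^{(n)}\to\mathbf p^{(\infty)}$. Let

$$u_n=q^{(n)}(0,0,0),\quad x_n=q^{(n)}(0,1,1),\quad y_n=q^{(n)}(0,1,0),\quad z_n=q^{(n)}(0,0,1),$$

and let $\bar u_n,\bar x_n,\bar y_n,\bar z_n$ be the entries of the opposite cells, obtained by interchanging $0$ and $1$. All these numbers are positive. Summing (5) over $k$ gives

$$u_n+y_n=\varepsilon,\qquad x_n+z_n=b\qquad(n\ge1),\tag{6}$$

and three instances of (5) are

$$y_{n+1}=\frac{\varepsilon z_n}{u_n+z_n},\qquad \bar x_{n+1}=\frac{b\,y_n}{x_n+y_n},\qquad \bar z_{n+1}=\frac{b\,x_n}{x_n+y_n}.\tag{7}$$

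These relations, and hence their consequences below, also hold with barred and unbarred letters interchanged.

*The smallest entry.* For $n\ge1$ put

$$\mu_n=\min\{x_n,y_n,z_n,\bar x_n,\bar y_n,\bar z_n\}\in(0,\varepsilon].$$

Let $0<c\le\mu_n$. By (6) we have $u_n\le\varepsilon-c$, $x_n=b-z_n$ and $y_n\le\varepsilon\le b-\varepsilon$. We use these three facts, in this order, to bound the numerators below. As $x_n,y_n,z_n\ge c$ and the denominators are at most $1$, we obtain

$$
\begin{aligned}
y_{n+1}-c&=\frac{(\varepsilon-c)z_n-c\,u_n}{u_n+z_n}\ \ge\ (\varepsilon-c)(z_n-c)\ \ge\ 0,\\[2pt]
\bar x_{n+1}-c&=\frac{(b-c)y_n-c\,x_n}{x_n+y_n}\ \ge\ c\,(z_n-c)\ \ge\ 0,\\[2pt]
\bar z_{n+1}-c&=\frac{(b-c)x_n-c\,y_n}{x_n+y_n}\ \ge\ c\,(\varepsilon-c)\ \ge\ 0.
\end{aligned}\tag{8}
$$

Take $c=\mu_n$ and $\delta=c(\varepsilon-c)$. Then (8) shows that $\mu_{n+1}\ge\mu_n$ and that $z_{n+1},\bar z_{n+1}\ge c+\delta$. Now apply (8) at time $n+1$ with the same $c$. Its three lower bounds are at least $(\varepsilon-c)\delta$, $c\delta$ and $\delta$, and each of these is at least $\delta^2$. Hence

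$$\mu_{n+2}\ge\mu_n+\mu_n^2(\varepsilon-\mu_n)^2.$$

The nondecreasing sequence $\mu_n$ has a limit in $(0,\varepsilon]$, and this inequality forces the limit to be $\varepsilon$. Since $y_n$ and $\bar y_n$ lie in $[\mu_n,\varepsilon]$, it follows that

$$y_n,\bar y_n\to\varepsilon,\qquad u_n,\bar u_n\to0.\tag{9}$$

*The remaining entries.* By (7) and (9),

$$\bar x_{n+1}=\frac{b\varepsilon}{x_n+\varepsilon}+o(1),\qquad x_{n+1}=\frac{b\varepsilon}{\bar x_n+\varepsilon}+o(1).$$

The function $t\mapsto b\varepsilon/(t+\varepsilon)$ is continuous and decreasing on $[0,b]$. Therefore $\ell=\liminf\min(x_n,\bar x_n)$ and $L=\limsup\max(x_n,\bar x_n)$ satisfy

$$L(\ell+\varepsilon)=b\varepsilon=\ell(L+\varepsilon).$$

Thus $L=\ell$, and this number is the positive root of $t(t+\varepsilon)=b\varepsilon$, namely $\xi$. So $x_n,\bar x_n\to\xi$, and $z_n,\bar z_n\to b-\xi$ by (6). Together with (9), this proves (3).

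Each limit table has entries at least $\lim\mu_n=\varepsilon$ outside $(0,0,0)$ and $(1,1,1)$, so its pair marginals are positive. We may therefore pass to the limit in (1), which gives (4).

Finally, suppose that two of the limit tables coincide. Since $R^3$ is the identity, $R\mathbf p^{(\infty)}=\mathbf p^{(\infty)}$. At the cell $(0,1,0)$ this says $\xi=\varepsilon$, and then $\xi(\xi+\varepsilon)=b\varepsilon$ gives $b=2\varepsilon$, that is, $\varepsilon=\frac16$. Conversely, for $\varepsilon=\frac16$ the six nonzero entries in (2) all equal $\frac16$, so the three tables coincide. $\square$

## REFERENCES

[1] C. Asci and M. Piccioni: A note on the IPF algorithm when the marginal problem is unsolvable. Kybernetika *39* (2003), 731–737.

[2] C. Asci and M. Piccioni: Asymptotic behaviour of a BIPF algorithm with an improper target. Kybernetika *45* (2009), 169–188.

[3] J. Brossard and C. Leuridan: Iterated proportional fitting procedure and infinite products of stochastic matrices. arXiv:1606.09126.

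[4] I. Csiszár: I-divergence geometry of probability distributions and minimization problems. Ann. Probab. *3* (1975), 146–158.

[5] W. E. Deming and F. F. Stephan: On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. Ann. Math. Statist. *11* (1940), 427–444.

[6] C. Gietl and F. P. Reffel: Accumulation points of the iterative proportional fitting procedure. Metrika *76* (2013), 783–798.

[7] M. R. S. Kulenović and G. Ladas: Dynamics of Second Order Rational Difference Equations. Chapman & Hall/CRC, Boca Raton 2002.

[8] R. Sinkhorn: A relationship between arbitrary positive matrices and doubly stochastic matrices. Ann. Math. Statist. *35* (1964), 876–879.

[9] J. Vomlel: Methods of Probabilistic Knowledge Integration. PhD Thesis, Czech Technical University, Prague 1999.

[10] J. Vomlel: Integrating inconsistent data in a probabilistic model. J. Appl. Non-Classical Logics *14* (2004), 367–386.
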